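# Joining Arbitrary Markov Equivalent Mixed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali and Richardson (2002) proved that the join of Markov equivalent maximal ancestral graphs is maximal. We extend their theorem to arbitrary mixed graphs. The graphs being joined may contain feedback cycles and arrowheads that meet undirected edges, they need not be maximal, and they need not have the same adjacencies. We show that the joined graph is maximal, with an explicit separating set for each missing edge, and that it satisfies the global Markov property. In this generality some collider walks of the joined graph must be underlined, and we determine exactly how much extra information this requires. If some member has at most $c$ feedback blocks in each district, labels on $(c+2)$-tuples of vertices suffice. No representation of the equivalence classes by labels on $(c+1)$-tuples exists.

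## 1 INTRODUCTION

A mixed graph encodes conditional independence relations, and different graphs may encode the same ones. It is therefore useful to summarize a set of Markov equivalent graphs by a single graph. For maximal ancestral graphs (MAGs), Ali and Richardson (2002) introduced the *join*, which keeps the arrowheads common to all members, together with a criterion called j-separation. Their main result, Theorem 4.1 of that paper, says that the join is *maximal*: any two non-adjacent vertices can be j-separated. This is the pairwise Markov property.

Ancestral graphs exclude feedback, and a small example shows what is lost.

> (i) $Tax \to Price \rightleftarrows Quantity \leftarrow Income$
>
> (ii) $Tax \to Quantity \rightleftarrows Price \leftarrow Income$
>
> **Figure 1:** Two Markov equivalent graphs with feedback, after Richardson (1996).

In both graphs $Tax$ and $Income$ are independent marginally and given $\{Price, Quantity\}$, and no other independence holds. No MAG encodes this model. The two graphs are not maximal and have different adjacencies, so their join is not even defined.

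We define the join of any set of Markov equivalent mixed graphs and prove three results.

* The joined graph is maximal and encodes the same model as its members (Theorem 4.1). No assumption is made beyond Markov equivalence.
* For MAGs, our construction is the original join and our criterion is equivalent to j-separation (Theorem 4.2). The theorem of Ali and Richardson is thus a special case.
* With feedback, the join must carry information beyond its edge ends. Labels on $(c+2)$-tuples suffice, where $c$ counts feedback blocks per district. Labels on shorter tuples do not suffice for this or any other construction (Theorems 4.3 and 4.4).

Earlier results concern special families. Frydenberg (1990) combined equivalent chain graphs into a largest one, and Andersson et al. (1997) treated the join of a class of DAGs. As reported by Ali et al. (2005), Ali and Richardson (2004) proved that the join of an entire class of MAGs is Markov equivalent to its members. We have not seen that proof, which may cover arbitrary subsets of a class. We include Theorem 4.2 to connect the two criteria and claim no priority for it.

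The most general representation that we know in the literature is due to Meek and Sadeghi (2026). It covers the mixed graphs that are equivalent to a graph in which every missing edge has a separating set. They show that these are equivalent to acyclic graphs, so Figure 1 is excluded. Richardson (1996) and Claassen and Mooij (2023) represent classes of directed cyclic graphs without latent variables, using underlined triples. We take the idea of underlining from them. Strobl (2019) allows cycles and latent variables, but his output need not determine the class. Yao and Mooij (2025) work with the different notion of $\sigma$-separation. Claassen and Mooij conjectured that latent variables could be handled by suitable triples "with order". Theorem 4.4 rules out every criterion that compares such tuples of a fixed length.

Section 2 gives definitions. Section 3 relates the joined graph to the separations of its members, Section 4 proves the theorems, and Section 5 lists open questions.

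## 2 BASIC DEFINITIONS

### 2.1 VERTEX RELATIONS

A *mixed graph* on a finite set $V$ has undirected ($-$), directed ($\to$) and bi-directed ($\leftrightarrow$) edges. Two vertices may be joined by several edges, but no edge joins a vertex to itself. Each end of an edge is a tail or an arrowhead. We write $a\,?\!\to b$ for an edge with an arrowhead at $b$. A *walk* may repeat vertices, while a *path* may not. The set of vertices on a walk $\omega$ is $V(\omega)$.

An *anterior walk* from $a$ to $b$ is a walk, possibly of length zero, in which every edge has a tail at the end traversed first. If there is one, $a$ is *anterior* to $b$. If there is one whose edges are all directed, $a$ is an *ancestor* of $b$. We write $\mathrm{ant}_{\mathcal G}(W)$ for the set of vertices anterior in $\mathcal G$ to some vertex of $W$. A set $A$ is *$\mathcal G$-closed* if $\mathrm{ant}_{\mathcal G}(A)=A$.

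A *block* is a maximal set of mutually anterior vertices. It is a *feedback block* if it contains both ends of a directed edge, and is *plain* otherwise. An anterior walk between two vertices of a block stays inside the block. Hence a plain block is connected by undirected edges.

A *district* is a connected component of the graph formed by the undirected and bi-directed edges. Let $c(\mathcal G)$ be the largest number of feedback blocks that meet one district. Ancestral graphs and chain graphs have $c(\mathcal G)=0$. Graphs without bi-directed edges have $c(\mathcal G)\le1$.

### 2.2 SEPARATION IN MIXED GRAPHS

We use the criterion of Lauritzen and Sadeghi (2018), as do Meek and Sadeghi (2026). It specializes to d-separation, to m-separation, and to separation in chain graphs in the sense of Frydenberg (1990).

A *section* of a walk is a maximal subwalk with only undirected edges, and may be a single vertex. It is a *collider section* if the walk has an edge on each side of it and both edges have an arrowhead at the section.

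**Definition 2.1** *A walk is "connecting given $Z$" if every collider section meets $Z$ and no other section does. For disjoint $X,Y,Z$, we write $X\perp_{\mathcal G}Y\mid Z$ if no walk from $X$ to $Y$ is connecting given $Z$. Graphs with the same such statements are "Markov equivalent".*

Two vertices are *inseparable* if no set separates them. A graph is *maximal* if every inseparable pair is adjacent.

A graph with at most one edge per pair is *ancestral* if no arrowhead meets an undirected edge, and $a\,?\!\to b$ implies that $b$ is not an ancestor of $a$. In an ancestral graph, an anterior walk that starts at a vertex with an arrowhead is directed. So an edge between $a$ and $b$ has a tail at $a$ exactly when $a$ is anterior to $b$.

### 2.3 CHARACTERIZATION OF SEPARATION

**Definition 2.2** *A "collider walk" is a walk between distinct vertices $a,b$ that is either a single edge or has the form*
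$$a\,?\!\to\sigma_1\leftrightarrow\sigma_2\leftrightarrow\cdots\leftrightarrow\sigma_k\leftarrow\!?\,b,$$
*where the $\sigma_i$ are sections. For $A\subseteq V$, the undirected graph $U_{\mathcal G}(A)$ has vertex set $A$, and joins two vertices if $\mathcal G$ has a collider walk between them inside $A$.*

The interior of a collider walk lies in a single district. If $A\subseteq A'$, then $U_{\mathcal G}(A)$ is a subgraph of $U_{\mathcal G}(A')$. We refer to this as *monotonicity*.

The next lemma is the familiar augmentation criterion; see Frydenberg (1990), Spirtes (1995) and Eichler (2011) for special cases. For ancestral graphs, Richardson and Spirtes (2002, Theorem 3.18) show that the same condition characterizes m-separation. We give a proof for general mixed graphs.

**Lemma 2.1** *Let $A=\mathrm{ant}_{\mathcal G}(X\cup Y\cup Z)$. Then $X\perp_{\mathcal G}Y\mid Z$ if and only if $Z$ separates $X$ from $Y$ in $U_{\mathcal G}(A)$.*

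**Proof:** Take a connecting walk from $X$ to $Y$. An interior section that is not a collider section has a directed edge leaving it on one side. Following the walk in that direction gives an anterior walk to a collider section or to an endpoint. Hence the whole walk lies in $A$. Cut it at every vertex of every non-collider section. The cut points are outside $Z$, and each piece is a collider walk or has equal ends. So $Z$ does not separate $X$ from $Y$ in $U_{\mathcal G}(A)$.

Conversely, take a path from $X$ to $Y$ in $U_{\mathcal G}(A)$ that avoids $Z$, and concatenate the corresponding collider walks. The result is a walk in $A$ from $X$ to $Y$ in which every section meeting $Z$ is a collider section. Among walks with these properties, choose one with the fewest *bad* sections, meaning collider sections that avoid $Z$.

Suppose $v$ lies in a bad section $\sigma$. Let $\tau$ be a shortest anterior walk from $v$ to $X\cup Y\cup Z$. Only the last vertex of $\tau$ can be in $Z$.

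* If $\tau$ ends in $X$, replace the part of the walk before $v$ by the reverse of $\tau$. The sections created avoid $Z$ and are not collider sections. The case in which $\tau$ ends in $Y$ is symmetric.
* If $\tau$ ends at $z\in Z$, insert $\tau$ followed by its reverse at $v$. The section in which the walk turns round is a collider section containing $z$. Every other section created avoids $Z$ and has a tail on the side facing $z$.

Either way the properties are preserved and the number of bad sections falls. So there is no bad section, and the walk is connecting. ∎

In particular, if $A$ is $\mathcal G$-closed and $a,b\in A$ are distinct, then
$$a,b\text{ are non-adjacent in }U_{\mathcal G}(A)\iff a\perp_{\mathcal G}b\mid A\setminus\{a,b\}.\tag{1}$$
By monotonicity, $a$ and $b$ are inseparable exactly when they are adjacent in $U_{\mathcal G}(\mathrm{ant}_{\mathcal G}(\{a,b\}))$.

### 2.4 JOINED GRAPHS

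Fix a non-empty set of Markov equivalent mixed graphs on $V$, called the *members*. We write $X\perp Y\mid Z$ for their common separations.

**Definition 2.3** *The "joined graph" $\mathcal H$ has at most one edge per pair and is constructed as follows.*

*(i) $a$ and $b$ are adjacent if and only if they are inseparable in the members.*

*(ii) The edge between $a$ and $b$ has a tail at $a$ if and only if $a$ is anterior to $b$ in at least one member.*

*(iii) A collider walk $\omega$ of $\mathcal H$ between $a$ and $b$ is "underlined" if no member $\mathcal G$ has a collider walk between $a$ and $b$ inside $\mathrm{ant}_{\mathcal G}(V(\omega))$.*

If the members are MAGs, then (i) and (ii) give their common adjacencies and common arrowheads, which is the join of Ali and Richardson. A single edge is never underlined. Underlining depends only on the ends and the vertex set of a walk, so it is a finite amount of information.

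We write $a\preceq b$ if $a$ is anterior to $b$ in $\mathcal H$, and put $W^*=\mathrm{ant}_{\mathcal H}(W)$. Every tail in a member gives a tail in $\mathcal H$. Hence $\preceq$ is the transitive closure of the union of the members' anterior relations. We call $A$ *closed* if $A^*=A$, which holds exactly when $A$ is $\mathcal G$-closed for every member $\mathcal G$.

**Definition 2.4** *A walk in $\mathcal H$ between $x,y\notin Z$ is "$j^*$-connecting given $Z$" if it lies in $(\{x,y\}\cup Z)^*$ and can be cut, at vertices outside $Z$, into collider walks none of which is underlined. Sets $X$ and $Y$ are "$j^*$-separated given $Z$" if no such walk runs from $X$ to $Y$.*

When nothing is underlined, Lemma 2.1 shows that this is ordinary separation in $\mathcal H$. For comparison, Ali and Richardson call a path *j-connecting given $Z$* if no non-collider on it is in $Z$, every collider on it is an ancestor of $Z$ in $\mathcal H$, and no arrowhead meets an undirected edge on it.

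In the join of Figure 1, $Price - Quantity$, and both of these vertices are children of $Tax$ and of $Income$. Every collider walk between $Tax$ and $Income$ is underlined. Given $Price$ alone, the walk $Tax\to Quantity\leftarrow Income$ is $j^*$-connecting, since it can be cut at $Quantity$. Given both $Price$ and $Quantity$, no walk between them is $j^*$-connecting.

Without underlining, maximality fails under both existing criteria.

*j-separation.* Take the single member with edges
$$a\leftrightarrow q,\quad q\rightleftarrows q',\quad q'\leftrightarrow r,\quad r\leftrightarrow b,\quad q\to b,\quad r\to a.$$
Here $a\perp b\mid\{q,q',r\}$. However, $\mathcal H$ contains the paths $a\leftarrow r\leftrightarrow b$, $a\leftrightarrow q\to b$ and $a\leftrightarrow q\leftrightarrow r\leftrightarrow b$. For every $Z$, one of them is j-connecting.

*Definition 2.1.* Take the skeleton formed by the triangles $\{x,s,v\}$ and $\{v,t,y\}$. Orient it by the order $x,s,v,y,t$, and again by the order $y,t,v,x,s$. The two DAGs are Markov equivalent. Their join contains the collider walk $x\to s-v-t\leftarrow y$, which lies in $\{x,y\}^*$, although $x$ and $y$ are non-adjacent.

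## 3 CHARACTERIZING THE JOINED GRAPH

Different members may disagree about which vertices are anterior to which. The first lemma shows that all of their anterior relations can be used at once. Its one-graph step is related to the ordered upward-stability and singleton-transitivity properties studied by Sadeghi (2017).

**Lemma 3.1** *If $X\perp Y\mid Z$, then $(X\cup Y\cup Z)^*$ can be partitioned into $X'\supseteq X$, $Y'\supseteq Y$ and $Z$ so that $X'\perp Y'\mid Z$.*

**Proof:** Choose $X'\supseteq X$ and $Y'\supseteq Y$ inside $(X\cup Y\cup Z)^*$, with $X'\perp Y'\mid Z$ and with $A=X'\cup Y'\cup Z$ as large as possible. Let $\mathcal G$ be any member, and put $A'=\mathrm{ant}_{\mathcal G}(A)\subseteq(X\cup Y\cup Z)^*$.

By Lemma 2.1, $Z$ separates $X'$ from $Y'$ in $U_{\mathcal G}(A')$. Let $X''$ be the set of vertices reachable from $X'$ in that graph without meeting $Z$, and let $Y''=A'\setminus(X''\cup Z)$. Lemma 2.1 gives $X''\perp Y''\mid Z$ in $\mathcal G$, and hence in all members. The choice of $A$ now forces $A'=A$. As $\mathcal G$ was arbitrary, $A$ is closed, so it equals $(X\cup Y\cup Z)^*$. ∎

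For closed $A$, (1) shows that $U_{\mathcal G}(A)$ is the same for every member. We denote it by $U(A)$.

**Lemma 3.2** *Let $\mathcal G$ be any member.*

*(i) $X\perp Y\mid Z$ if and only if $Z$ separates $X$ from $Y$ in $U((X\cup Y\cup Z)^*)$.*

*(ii) Two vertices of a set $W$ are adjacent in $U(W^*)$ if and only if they are adjacent in $U_{\mathcal G}(\mathrm{ant}_{\mathcal G}(W))$.*

*(iii) Vertices $a,b$ are adjacent in $\mathcal H$ if and only if they are adjacent in $U(\{a,b\}^*)$. A collider walk $\omega$ of $\mathcal H$ is underlined if and only if its ends are non-adjacent in $U(V(\omega)^*)$.*

**Proof:** In (i), "if" follows from monotonicity and Lemma 2.1. For "only if", apply Lemma 2.1 to the partition from Lemma 3.1.

In (ii), "if" is monotonicity. Suppose that $a,b\in W$ are non-adjacent in $U_{\mathcal G}(A)$, where $A=\mathrm{ant}_{\mathcal G}(W)$. Then $a\perp b\mid A\setminus\{a,b\}$ by (1). Since $A^*=W^*$, part (i) shows that they are non-adjacent in $U(W^*)$.

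Part (iii) is (ii) with $W=\{a,b\}$ and with $W=V(\omega)$. ∎

### 3.1 INFERRING COLLIDER WALKS

Joining can remove the arrowheads of a collider walk. The next lemma shows that a suitable part of the walk always survives. It generalizes the invariance of minimal collider paths in MAGs (Zhao et al., 2005).

**Lemma 3.3** *Let $\rho$ be a collider walk between $a$ and $b$ in a member. Some of its collider sections can be deleted so that the remaining sequence of vertices is a collider walk $\omega$ of $\mathcal H$ that is not underlined. Moreover, no vertex of a retained section is anterior in $\mathcal H$ to either of the two vertices flanking that section on $\omega$.*

**Proof:** Call a choice of retained sections *valid* if each deleted section lies in $\{s,t\}^*$, where $s$ and $t$ are the remaining vertices immediately before and after it. Retaining every section is valid. Take a valid choice with as few sections as possible, and let $\omega$ be the remaining sequence.

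The vertices of a section are mutually anterior. If a retained section were anterior in $\mathcal H$ to one of its flanking vertices, deleting it would leave a valid choice. This proves the last assertion.

Let $s,t$ be consecutive on $\omega$ and not in the same section. They are distinct, by the last assertion or because $a\ne b$. The part of $\rho$ between them is a collider walk inside $\{s,t\}^*$, so they are adjacent in $\mathcal H$ by Lemma 3.2(iii). By the last assertion, this edge has an arrowhead at each end that belongs to a retained section. The edges within sections are undirected in $\mathcal H$. Hence $\omega$ is a collider walk of $\mathcal H$.

Finally, $\rho$ lies in $V(\omega)^*$, so $\omega$ is not underlined by Lemma 3.2(iii). ∎

We also need to know when two collider walks can be spliced. We call the blocks of $\mathcal H$ *cells*. Each cell is a union of blocks of any given member.

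* A cell $B$ contained in a closed set $A$ is a *top cell* of $A$ if no vertex of $B$ is anterior in $\mathcal H$ to a vertex of $A\setminus B$.
* A *source* of $B$ in a member $\mathcal G$ is a block $C\subseteq B$ of $\mathcal G$ to which no vertex of $B\setminus C$ is anterior in $\mathcal G$. Every cell has a source in every member.
* A cell is *simple* if it has a plain source in some member.

We use the following observation twice. Let $B$ be a top cell of $A$, and take a collider walk of a member that lies in $A$, starts outside $B$ and meets $B$. The edge by which it first enters $B$ has an arrowhead in $B$, since a tail there would contradict $B$ being top. So the initial part of the walk, up to its first vertex in $B$, is a collider walk ending in an arrowhead.

**Lemma 3.4** *Let $B$ be a simple top cell of a closed set $A$. If distinct $a,b\in A\setminus B$ each have a neighbour in $B$ in $U(A)$, then $a$ and $b$ are adjacent in $U(A)$.*

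**Proof:** Let $C$ be a plain source of $B$ in a member $\mathcal G$. The set $W=(A\setminus B)\cup C$ is $\mathcal G$-closed, and $W^*=A$. Suppose for a contradiction that $a$ and $b$ are non-adjacent in $U(A)$, and hence in $U_{\mathcal G}(W)$.

Suppose both have a neighbour in $C$ in $U_{\mathcal G}(W)$. By the observation, each has a collider walk in $W$ that ends with an arrowhead in $C$. Joining these by an undirected walk inside $C$ gives a collider walk between $a$ and $b$, which is impossible.

So we may assume that $b$ has no neighbour in $C$ in $U_{\mathcal G}(W)$. Then $Z=W\setminus(C\cup\{a,b\})$ separates $C\cup\{a\}$ from $b$ in that graph. By Lemmas 2.1 and 3.2(i), $Z$ separates $a$ from $b$ in $U(A)$. But $B$ is disjoint from $Z$. It is also connected in $\mathcal H$, and hence in $U(A)$ by Lemma 3.2(iii). Since $a$ and $b$ both have neighbours in $B$, this is a contradiction. ∎

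## 4 MAXIMALITY AND MARKOV EQUIVALENCE OF JOINED GRAPHS

The lemmas above give our main theorem.

**Theorem 4.1** *Let $\mathcal H$ be the joined graph of any non-empty set of Markov equivalent mixed graphs.*

*(i) $\mathcal H$ is maximal. If $a$ and $b$ are non-adjacent in $\mathcal H$, then $\{a,b\}^*\setminus\{a,b\}$ $j^*$-separates them in $\mathcal H$ and separates them in every member.*

*(ii) For all disjoint $X,Y,Z$, the sets $X$ and $Y$ are $j^*$-separated given $Z$ in $\mathcal H$ if and only if $X\perp Y\mid Z$ in the members.*

**Proof:** Let $A$ be closed. We claim that two vertices are adjacent in $U(A)$ exactly when $\mathcal H$ has a collider walk between them, inside $A$, that is not underlined. If they are adjacent, Lemma 3.3 supplies such a walk. The converse follows from Lemma 3.2(iii) and monotonicity.

Both notions of separation in (ii) are defined pair by pair, so we may take $X=\{x\}$ and $Y=\{y\}$. Put $A=(\{x,y\}\cup Z)^*$. By the claim, a $j^*$-connecting walk exists exactly when $U(A)$ has a path from $x$ to $y$ that avoids $Z$. Lemma 3.2(i) now gives (ii).

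If $a$ and $b$ are non-adjacent in $\mathcal H$, they are non-adjacent in $U(\{a,b\}^*)$ by Lemma 3.2(iii). Part (i) follows from (1) and (ii). ∎

**Corollary 4.1** *Joining all the graphs in a Markov equivalence class of mixed graphs gives a unique representative, from which the independence model can be read by $j^*$-separation. Distinct classes have distinct representatives.*

### 4.1 JOINS OF MAXIMAL ANCESTRAL GRAPHS

For MAGs, the underlining can be discarded and the original criterion used instead. The choice of a shortest path whose colliders lie close to the conditioning set follows the method used for partial ancestral graphs (see Zhang, 2008).

**Theorem 4.2** *If the members are MAGs, then j-separation in $\mathcal H$, $j^*$-separation in $\mathcal H$ and m-separation in the members all coincide. In particular, $\mathcal H$ is maximal with respect to j-separation.*

**Proof:** The members have the same adjacencies as $\mathcal H$ and contain all of its arrowheads. In a member, every collider section is a single vertex. Fix $x,y,Z$ and put $W=\{x,y\}\cup Z$.

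Let $\pi$ be a j-connecting path. Following tails along $\pi$, as in Lemma 2.1, shows that it lies in $W^*$. Cut it at its non-colliders. Each piece is a collider path in every member, so it is not underlined. Thus $\pi$ is $j^*$-connecting. By Theorem 4.1, it remains to construct a j-connecting path when $x$ and $y$ are not separated given $Z$.

*Step 1: a path common to all members.* Fix a member $\mathcal G$ and put $A=\mathrm{ant}_{\mathcal G}(W)$. Let $x=p_0,\dots,p_m=y$ be a shortest path in $U_{\mathcal G}(A)$ avoiding $Z$. By Lemma 3.2(ii),
$$p_i\text{ and }p_j\text{ are non-adjacent in }U(W^*)\text{ whenever }|i-j|\ge2.\tag{2}$$

For $v\in A$, let $d(v)$ be the length of a shortest anterior walk in $\mathcal G$ from $v$ to $W$. Choose a collider walk $\rho_i$ of $\mathcal G$ from $p_{i-1}$ to $p_i$, inside $A$, with the fewest edges. Subject to this, minimize the sum of $d$ over its interior.

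Each $\rho_i$ is a path, since a repetition could be cut out. The walk obtained from it by Lemma 3.3 is a collider walk in $\mathcal H$, and so in $\mathcal G$. Hence nothing is deleted. Thus $\rho_i$ is a collider path in $\mathcal H$ and in every member, and no interior vertex is anterior in $\mathcal H$ to a neighbour on $\rho_i$.

Let $\pi$ be the concatenation of the $\rho_i$. If an interior vertex of $\rho_i$ were interior to $\rho_j$ with $j>i$, then $p_{i-1}$ and $p_j$ would be adjacent in $U(W^*)$. If it were some $p_l$, then $p_l$ would be adjacent there to both $p_{i-1}$ and $p_i$. Both cases contradict (2), so $\pi$ is a path.

By (2) again, no $p_i$ is a collider on $\pi$ in any member. Suppose one edge of $\pi$ has an arrowhead at $p_i$ in $\mathcal H$, where $0<i<m$. Then the other edge has a tail at $p_i$ in every member. It is therefore directed in every member, and so in $\mathcal H$. Hence no arrowhead meets an undirected edge on $\pi$. The non-colliders of $\pi$ are the interior $p_i$, which are outside $Z$.

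*Step 2: each collider is an ancestor of $W$ in $\mathcal H$.* We use the following fact:
$$\text{if }s\,?\!\to v-t\text{ in }\mathcal H,\text{ then }s\text{ and }t\text{ are adjacent.}\tag{3}$$
Indeed, some member has a tail at $t$ on the second edge. As $v$ carries an arrowhead, that member contains $s\,?\!\to v\leftarrow t$. This collider walk lies in $\{s,t\}^*$, so Lemma 3.2(iii) applies.

Let $q\notin W$ be interior to $\rho_i$. Let $q=v_0\to v_1\to\cdots\to v_k$ be a shortest anterior walk from $q$ to $W$ in $\mathcal G$. It is directed because $q$ carries an arrowhead. All of its tails are present in $\mathcal H$.

Suppose $q-v_1$ in $\mathcal H$, and let $s$ be either neighbour of $q$ on $\rho_i$. By (3), $s$ is adjacent to $v_1$. In $\mathcal G$ this edge has an arrowhead at $v_1$, since otherwise $q$ would be anterior to $s$. If $s$ is interior to $\rho_i$, the edge also has an arrowhead at $s$, since otherwise $s\preceq v_1\preceq q$. Replacing $q$ by $v_1$ therefore gives a collider walk of the same length with a smaller sum of $d$. This contradiction shows that $q\to v_1$ in $\mathcal H$.

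Next, suppose $v_{j-1}\to v_j-v_{j+1}$ in $\mathcal H$. By (3), $v_{j-1}$ and $v_{j+1}$ are adjacent. In $\mathcal G$ that edge has a tail at $v_{j-1}$, which shortens the anterior walk. By induction on $j$, the whole walk is directed in $\mathcal H$.

*Step 3: from $W$ to $Z$.* Consider the paths from $x$ to $y$ in $\mathcal H$ on which no non-collider is in $Z$, no arrowhead meets an undirected edge, and every collider is an ancestor of $W$. We have shown that one exists. Take one, $\pi'$, with the fewest colliders.

Suppose a collider $q$ on $\pi'$ is not an ancestor of $Z$. By symmetry, we may assume it has a directed path $\tau$ to $x$, and $\tau$ avoids $Z$. Let $v$ be the vertex of $\tau$ that occurs last on $\pi'$. Follow $\tau$ backwards from $x$ to $v$, and then follow $\pi'$ to $y$. The new path has the same three properties and fewer colliders, a contradiction. Hence $\pi'$ is j-connecting. ∎

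### 4.2 HOW MUCH UNDERLINING IS NEEDED

Call $(a,b;W)$ a *link* of size $|W|$ if $a$ and $b$ are adjacent in $U((\{a,b\}\cup W)^*)$. By Lemma 3.2(iii), the links of size zero are the edges of $\mathcal H$. Also, a collider walk is underlined exactly when its ends and its interior fail to form a link. We now show that small links generate all the others.

**Theorem 4.3** *Suppose some member $\mathcal G$ has $c(\mathcal G)\le c$. Consider triples $[a,b;A]$, where $A$ is closed and $a,b$ is an unordered pair of distinct vertices of $A$. Let $\mathcal L$ be the smallest set of such triples that obeys the following rules.*

*(R1) If $(a,b;W)$ is a link with $|W|\le c$ and $W\subseteq A$, then $[a,b;A]\in\mathcal L$.*

*(R2) Let $B$ be a simple top cell of a closed set $A'$, let $s,t\in B$, and let $a,b\in A'\setminus B$ be distinct. If $[a,s;A']$ and $[b,t;A']$ are in $\mathcal L$, then $[a,b;A]\in\mathcal L$ for every closed $A\supseteq A'$.*

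*Then $[a,b;A]\in\mathcal L$ if and only if $a$ and $b$ are adjacent in $U(A)$. Consequently the relation $\preceq$, the simple cells and the links of size at most $c$ determine all underlining and the independence model.*

**Proof:** Both rules produce only adjacencies of $U(A)$, by monotonicity and Lemma 3.4. Note also that membership in $\mathcal L$ is preserved when $A$ is enlarged.

For the converse, it suffices to prove that $[a,b;A]\in\mathcal L$ whenever $\rho$ is a collider walk of $\mathcal G$ between $a$ and $b$ and $A=V(\rho)^*$. We use induction on $|A|$ and then on the length of $\rho$. Let $B_1,\dots,B_r$ be the top cells of $A$ that contain neither $a$ nor $b$. Each of them meets $\rho$.

Suppose some $B_i$ is simple. Let $s$ and $t$ be the first and last vertices of $\rho$ in $B_i$. By the observation before Lemma 3.4, the parts of $\rho$ from $a$ to $s$ and from $b$ to $t$ are collider walks. They are shorter than $\rho$ and lie in $A$. By induction, $[a,s;A]$ and $[b,t;A]$ are in $\mathcal L$, and (R2) applies.

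Suppose instead that no $B_i$ is simple. Choose a source $C_i$ of each $B_i$ in $\mathcal G$. Every $C_i$ is a feedback block. The set
$$W=\Bigl(A\setminus\bigcup_iB_i\Bigr)\cup\bigcup_iC_i$$
is $\mathcal G$-closed, contains $a$ and $b$, and satisfies $W^*=A$. By Lemma 3.2(ii), $\mathcal G$ has a collider walk $\rho'$ between $a$ and $b$ inside $W$.

If $V(\rho')^*\ne A$, the induction on $|A|$ applies. Otherwise $\rho'$ meets every $B_i$, so its interior meets every $C_i$. That interior lies in one district, and hence $r\le c$. Choose $w_i\in B_i$. Then $A=\{a,b,w_1,\dots,w_r\}^*$, and (R1) applies.

The last assertion follows from parts (i) and (iii) of Lemma 3.2. ∎

If some member has $c(\mathcal G)=0$, every cell is simple, and the edges of $\mathcal H$ alone determine the model. To show that the general bound is optimal, we compare it with all other ways of marking tuples of vertices.

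**Definition 4.1** *A "$k$-ary representation" of a collection of Markov equivalence classes assigns to each class on $n\ge2$ vertices a labelling of the $k$-tuples of vertices, repetitions allowed, such that:*

*(i) the labels come from a set, depending only on $n$, of size at most $n^K$ for a constant $K$;*

*(ii) distinct classes on the same vertex set receive distinct labellings;*

*(iii) permuting the vertices of a class permutes the labelled tuples in the same way.*

A graph with finitely many kinds of edge ends is a 2-ary labelling. Marked triples, with or without an order attached, give a 3-ary labelling. No restriction is placed on how the model is recovered from the labels.

**Theorem 4.4** *For every $c\ge0$, the classes that contain a graph with $c(\mathcal G)\le c$ have a $(c+2)$-ary representation with eight labels. They have no $(c+1)$-ary representation.*

**Proof:** For the first claim, join the whole class. Label $(a,b,w_1,\dots,w_c)$ with three bits, recording whether $a\preceq b$, whether the cell of $a$ is simple, and whether $(a,b;\{w_1,\dots,w_c\})$ is a link. Smaller links are recorded by taking some $w_i$ equal to $a$. Theorem 4.3 gives condition (ii), and the other conditions are immediate.

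For the second claim with $c=0$, there are at most $n^{Kn}$ labellings of single vertices. For large $n$ this is less than the number $2^{n(n-1)/2}$ of undirected graphs, no two of which are equivalent.

Now let $c\ge1$, let $r$ be large, and write $[r]=\{1,\dots,r\}$. Let $\mathcal T$ be the set of triples $\alpha=(j,k,S)$ with $j,k\in[r]$, $S\subseteq[r]$ and $|S|=c$. The vertex set consists of the *terminals* $T=\{x_1,\dots,x_r,y_1,\dots,y_r\}$ and disjoint sets $C_1,\dots,C_r$. The set $C_i$ consists of

* a vertex $e_{t,i}$ for each $t\in T$;
* a vertex $h_{il}$ for each $l\in[r]\setminus\{i\}$;
* a vertex $q_{\alpha,i}$ for each $\alpha=(j,k,S)\in\mathcal T$ with $i\in S$.

The number $n$ of vertices is polynomial in $r$. For $\mathcal F\subseteq\mathcal T$, let $\mathcal G_{\mathcal F}$ have the following edges:

* $u\to v$ for all distinct $u,v$ in the same $C_i$;
* $t\to e_{t,i}$ for all $t\in T$ and $i\in[r]$;
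* $h_{il}\leftrightarrow h_{li}$ for all $i\ne l$, provided $c\ge2$;
* $x_j\to q_{\alpha,i_1}\leftrightarrow\cdots\leftrightarrow q_{\alpha,i_c}\leftarrow y_k$ for each $\alpha=(j,k,\{i_1<\dots<i_c\})\in\mathcal F$.

The feedback blocks are the $C_i$. Each district is a single vertex, a pair $\{h_{il},h_{li}\}$ (when $c\ge2$), or the interior of one of the displayed paths. So $c(\mathcal G_{\mathcal F})\le c$.

The $\mathcal G_{\mathcal F}$-closed sets are the subsets of $T$ and the sets $A_R=T\cup\bigcup_{i\in R}C_i$ with $\emptyset\ne R\subseteq[r]$. On a subset of $T$, the graph $U_{\mathcal G_{\mathcal F}}$ has no edges. On $A_R$ its edges are as follows.

* Each $C_i$ with $i\in R$ is complete.
* A terminal $t$ is adjacent to every $u\in C_i$, through $t\to e_{t,i}\leftarrow u$ or a single edge.
* Let $u\in C_i$ and $v\in C_l$ with $i\neq l$. If $c\ge2$, they are adjacent through $u\to h_{il}\leftrightarrow h_{li}\leftarrow v$, shortened if $u$ or $v$ is one of the middle vertices. If $c=1$, they are non-adjacent, because there are no bi-directed edges and they have no common child.
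* A collider walk between distinct terminals has its interior in a district that contains a child of each. It must therefore traverse a displayed path. So two terminals are adjacent exactly when they are $x_j$ and $y_k$ with $(j,k,S)\in\mathcal F$ for some $S\subseteq R$.

Taking $|R|=c$ and using (1), we can recover $\mathcal F$ from the independence model. Thus there are $2^{r^2\binom rc}$ distinct classes of this form.

On the other hand, the closed sets and the graphs just described are unchanged by any permutation that fixes the terminals and maps each $C_i$ to itself. By Lemma 2.1, such permutations fix the class of $\mathcal G_{\mathcal F}$. By condition (iii), its labelling is constant on their orbits.

The orbit of a $(c+1)$-tuple is determined by which entries are equal and by which terminal or set $C_i$ each entry belongs to. There are therefore at most $(3r)^{c+1}(c+1)^{c+1}$ orbits, and so at most $2^{O(r^{c+1}\log r)}$ possible labellings. Since $r^2\binom rc$ has order $r^{c+2}$, condition (ii) fails for large $r$. ∎

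For $c\ge1$, the graphs in this construction have only directed and bi-directed edges, so they represent directed graphs with latent common causes. Since $c$ is arbitrary, the equivalence classes of such graphs have no $k$-ary representation for any fixed $k$.

## 5 Conclusions and Future Work

The maximality theorem for joined graphs holds for arbitrary Markov equivalent mixed graphs, and strengthens to a global Markov property, once collider walks may be underlined. The key fact is that a separation extends over the anterior sets of all members at once. The information needed is exactly that of $(c+2)$-tuples. This agrees with the use of ordinary graphs for MAGs, where $c=0$, and of underlined triples for directed cyclic graphs, where $c\le1$.

Several questions remain. We have not given a procedure, short of enumeration, that finds the edge ends of the join of a whole class from one member. We have not characterized which underlined graphs arise as joins. Finally, our results concern separation. With feedback, Markov equivalent structural models may still differ in constraints other than conditional independence.
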